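# The matrix-restricted total least-squares problem in nearly matrix multiplication time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the *matrix-restricted total least-squares* (MRTLS) problem can be solved globally with the same complexity exponent as the singular value decomposition. Let the data have dimensions at most $N$ and $L$-bit entries, with $L\ge\log_2N$, and fix $\theta$ larger than the matrix multiplication exponent $\omega$. A randomized algorithm using $N^\theta L^{O(1)}$ bit operations finds a feasible point whose cost exceeds the minimum over $\|x\|\le 2^L$ by at most $2^{-L}$. No rank, gap or unimodality assumption is needed. More generally, errors of the form $\sum_{i=1}^kD_iE_iC_i$ with fixed $k$ are handled for every $\theta>\max\{\omega,2k-2\}$, provided that the optimal value is at most $2^L$ and a residual of $2^{-L}$ is allowed. The main tool is a theorem that covers the null vectors of a multivariate matrix polynomial by few subspaces of small dimension.

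*Keywords:* Structured total least squares; Global optimization; Matrix polynomials; Dimension reduction; Bit complexity

## 1. Introduction

Let $Ax\approx b$ be a linear system whose augmented matrix $\widehat A=(A,b)\in\mathbb R^{m\times(n+1)}$ is known only approximately. Total least squares (TLS) asks for the smallest correction of $\widehat A$ that makes the system consistent, and one singular value decomposition (SVD) gives the answer [1]. A generalized SVD does the same when the correction must have the form $D_1E_1C_1$ with $D_1,C_1$ given [2,3].

Beck [4] imposed this form on the correction of $A$ alone:

$$\text{(MRTLS)}\qquad \min_{E,w,x}\{\|E\|_F^2+\|w\|^2:\ (A+DEC)x=b+w\}.\tag{1.1}$$

He showed that the least cost for a given $x$ is

$$f(x)=(Ax-b)^\top(I+\|Cx\|^2DD^\top)^{-1}(Ax-b).\tag{1.2}$$

This function can have nonglobal local minima, and Beck doubted that methods of SVD type could minimize it. His algorithm searches over $\alpha=\|Cx\|^2$, solving a trust region subproblem for each trial value. It is guaranteed to reach the global minimum when the resulting function of $\alpha$ is unimodal. This leaves open whether solving (1.1) globally is inherently more expensive than solving an ordinary TLS problem.

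We prove that, in terms of the exponent of the dimension, MRTLS costs no more than an SVD. We do so within the wider class of *$k$-term problems*

$$\nu=\inf_{E_1,\dots,E_k,x}\Big\{\sum_{i=1}^k\|E_i\|_F^2:\ \Big(\widehat A+\sum_{i=1}^kD_iE_iC_i\Big)(x;-1)=0\Big\}.\tag{1.3}$$

The case $k=1$ is the restricted TLS problem of [3]. Problem (1.1) is the case $k=2$ with

$$D_1=D,\qquad C_1=(C,0),\qquad D_2=I,\qquad C_2=(0,\dots,0,1).\tag{1.4}$$

It includes the horizontal mixed LS–TLS problem of [4] and the Tikhonov regularized TLS problem of [5]. Other two-term problems are TLS with an arbitrary error-free submatrix, TLS with two groups of rows having different error covariances, and elementwise weighted TLS in which each variance is the sum of a row variance and a column variance. Up to a small residual, and for optimal values of at most exponential size, we solve all of them in nearly matrix multiplication time. For $k\ge3$ the exponent is arbitrarily close to $2k-2$. The dependence on the accuracy is polylogarithmic.

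Earlier global methods concentrate on the Tikhonov case. The branch-and-bound algorithm of [6] reaches accuracy $\varepsilon$ with $O(1/\varepsilon)$ trust region subproblems, and a recent approach uses simultaneous diagonalization [7]. General structured problems have been treated by polynomial system solving [8]. Polynomial solvability as such, for fixed $k$, can be deduced from results on systems with few quadratic forms [9–11], although these give no exponent comparable to that of the SVD. We use them only in polylogarithmic dimension. For the related problem of quadratic minimization under two quadratic constraints, the two-parameter eigenvalue method of [12] takes $O(n^6)$ operations.

Our algorithm replaces a two-term problem of order $r$ by about $K^2$ problems of order about $r/K$, obtained by restricting the unknown to subspaces. Since $\omega\ge2$, the first step of this recursion essentially determines the exponent. The polylogarithmic factors are large, so this is a complexity result and not a proposal for a practical solver.

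Section 2 states the results and rewrites (1.3) as a parametric system of quadratic inequalities. Section 3 proves the covering theorem that supplies the subspaces. Section 4 gives the recursion and completes the proofs.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and a semicolon stacks vectors or matrices. An *$L$-bit number* is an integer multiple of $2^{-L}$ of modulus at most $2^L$. We always assume that $L\ge2$ and that all dimensions of the input are at most $2^L$. The degree of a polynomial means its largest degree in a single variable. Implied constants depend only on the quantities declared fixed.

## 2. The $k$-term problem

### 2.1. Main results

In both theorems the data have $L$-bit entries, and $N$ is the largest of their dimensions.

**Theorem 2.1.** *Fix $\theta>\omega$. There is a randomized algorithm that uses $N^\theta L^{O(1)}$ bit operations and, with probability at least $1-2^{-L}$, returns a feasible point $(E,w,x)$ of (1.1) with*

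$$\|E\|_F^2+\|w\|^2\le\min_{\|x'\|\le2^L}f(x')+2^{-L}.$$

**Theorem 2.2.** *Fix $k\ge2$ and $\theta>\max\{\omega,2k-2\}$, and suppose that $\nu\le2^L$. There is a randomized algorithm that uses $N^\theta L^{O(1)}$ bit operations and, with probability at least $1-2^{-L}$, returns $x,E_1,\dots,E_k$ with*

$$\sum_i\|E_i\|_F^2\le\nu+2^{-L},\qquad \Big\|\Big(\widehat A+\sum_iD_iE_iC_i\Big)(x;-1)\Big\|\le2^{-L}\|(x;-1)\|.$$

**Remark 2.1.** Neither theorem assumes that the infimum is attained. The radius in Theorem 2.1 plays the role of the bounds on $\alpha$ required in [4], and the running time depends only on its logarithm. The output in Theorem 2.2 is exactly feasible for a matrix within $2^{-L}$ of $\widehat A$, so its cost may be smaller than $\nu$.

We use three known algorithmic facts.

**(F1)** Fix $\theta>\omega$ and let $P\ge\log_2 r$. For matrices of dimensions at most $r$ and norm at most $2^P$, products, QR factorizations and Hermitian eigendecompositions can be computed in $r^\theta P^{O(1)}$ bit operations. The residuals are at most $2^{-P}$, and the orthogonal or unitary factors are within $2^{-P}$ of exactly orthogonal or unitary matrices [13–15]. The eigensolver is randomized. Its output can be checked, so repetition reduces its failure probability to $2^{-P}$.

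**(F2)** Solvability of a system of rational polynomial inequalities in a fixed number of real variables can be decided in time polynomial in their number, degrees and bit lengths [16].

**(F3)** Consider a fixed number of rational quadratic inequalities in any number of variables, one of which is strictly convex. In time polynomial in the input length and $\log(1/\varepsilon)$, one can either prove infeasibility or find a point that violates each inequality by at most $\varepsilon$. This is [11, Theorem 1.3], with the feasibility routine of [9,10].

### 2.2. A parametric form of the problem

Let $H_1(t),\dots,H_k(t)$ be symmetric matrix polynomials, with $t$ ranging over a box. We denote by $\mathcal S(\delta)$ the problem of finding $t$ in the box and $u\ne0$ such that

$$u^\top H_1(t)u\le\delta\|u\|^2,\qquad |u^\top H_i(t)u|\le\delta\|u\|^2\quad(i=2,\dots,k).\tag{2.1}$$

We express the comparison of $\nu$ with a level $\gamma>0$ in this form. Given $\varepsilon>0$, let $\beta\ge2$ be a power of two that bounds $k$, $\gamma$, $1/\varepsilon$ and all $\|C_i\|,\|D_i\|$. Put $t_1=1$, let $t=(t_2,\dots,t_k)$ range over $[0,\beta^{16}]^{k-1}$, and set $P(t)=\sum_{i=1}^kt_iD_iD_i^\top$. For $u=(z;y)\in\mathbb R^{n+1}\times\mathbb R^m$ define

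$$\begin{aligned}
u^\top H_1(t)u&=y^\top P(t)y+\beta^7\|\widehat Az-P(t)y\|^2+\beta^{-12}(1+t_2)\|u\|^2-\gamma\|C_1z\|^2,\\
u^\top H_i(t)u&=\|C_iz\|^2-t_i\|C_1z\|^2\qquad(i\ge2).
\end{aligned}\tag{2.2}$$

These matrices have degree at most two in $t$. Moreover,

$$H_1(t)\succeq(\beta^4-\beta^3)I\succeq I\qquad\text{when }t_2=\beta^{16}.\tag{2.3}$$

**Lemma 2.1.** *(i) Suppose that $\nu<\gamma-\varepsilon$ and that $\|\widehat Az\|\ge\varepsilon/2$ for all unit vectors $z$. Then $\mathcal S(0)$ is solvable for at least one of the $k$ choices of the term numbered first.*

*(ii) Let $t$ and $u=(z;y)$ solve $\mathcal S(\beta^{-32})$. Then $C_1z\ne0$, and the matrices $E_i=-D_i^\top y\,(C_iz)^\top/\|C_1z\|^2$ satisfy*

$$\sum_i\|E_i\|_F^2\le\gamma+\varepsilon,\qquad\Big\|\Big(\widehat A+\sum_iD_iE_iC_i\Big)z\Big\|\le\varepsilon\|z\|.$$

**Proof.** (i) Take a feasible point of (1.3) with cost at most $\gamma-\varepsilon$, and normalize $(x;-1)$ to a unit vector $z$. Number the terms so that $a=\|C_1z\|^2$ is the largest of the $\|C_iz\|^2$. Then

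$$\varepsilon/2\le\|\widehat Az\|\le\beta\sqrt a\sum_i\|E_i\|_F\le\beta^2\sqrt a,$$

so $a\ge\beta^{-8}$. Put $t_i=\|C_iz\|^2/a\in[0,1]$. With this choice the forms in (2.2) with $i\ge2$ vanish.

Let $\widehat D=(\sqrt{t_1}D_1,\dots,\sqrt{t_k}D_k)$, and let $e$ have blocks $-E_iC_iz/\sqrt{t_i}$, taken to be zero when $t_i=0$. Then

$$\widehat D\widehat D^\top=P(t),\qquad \widehat De=\widehat Az,\qquad \|e\|^2\le a(\gamma-\varepsilon).$$

Set $y=(P(t)+\beta^{-9}I)^{-1}\widehat De$. The SVD of $\widehat D$ gives

$$y^\top P(t)y\le\|e\|^2,\qquad \|y\|^2\le\beta^9\|e\|^2/4\le a\beta^{10}/4.$$

Also $\widehat Az-P(t)y=\beta^{-9}y$, and $\|u\|^2\le a\beta^8+a\beta^{10}/4\le a\beta^{10}/2$. Therefore

$$u^\top H_1(t)u\le-a\varepsilon+a\beta^{-1}/4+a\beta^{-2}<0.$$

(ii) The claim is invariant under scaling of $u$, so let $\|u\|=1$ and put $a=\|C_1z\|^2$. The first inequality of (2.1) gives

$$y^\top P(t)y+\beta^7\|\widehat Az-P(t)y\|^2+\beta^{-13}\le\gamma a\le\beta^3\|z\|^2.$$

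All terms on the left are nonnegative. Hence $a\ge\beta^{-14}$, $\|z\|\ge\beta^{-8}$ and $\|\widehat Az-P(t)y\|\le\beta^{-2}\|z\|$.

Put $t_i'=\|C_iz\|^2/a$. The remaining inequalities give $|t_i'-t_i|\le\beta^{-18}$, so $\|P(t')-P(t)\|\le\beta^{-15}$. The cost equals $y^\top P(t')y/a$, which is at most $\gamma+\beta^{-1}$. The residual equals $\widehat Az-P(t')y$, whose norm is at most $(\beta^{-2}+\beta^{-7})\|z\|\le\varepsilon\|z\|$. □

## 3. Covering the null vectors of a matrix polynomial

**Theorem 3.1.** *Fix positive integers $q,d,s$ and $\theta>\omega$. Let $R(t)$ be an $r\times(r+s)$ matrix polynomial of degree at most $d$ in $q$ variables, with $L$-bit coefficients. Suppose that the first $r$ columns of $R(0)$ form a matrix whose inverse has norm at most $2^L$. For every integer $K\ge2$ there are subspaces $V_1,\dots,V_J$ of $\mathbb R^{r+s}$ with*

$$J=O\big((K\log K)^q\big),\qquad\dim V_j=O\big(L^q(1+r/K)\big)$$

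*and with the following property. If $t\in[0,1]^q$ and the $r$th singular value of $R(t)$ is at least $2^{-L}$, then every unit null vector of $R(t)$ is within $2^{-L}$ of some $V_j$.*

*Orthonormal bases of such subspaces can be computed to accuracy $2^{-L}$, with probability at least $1-2^{-L}$, in $r^\theta(KL)^{O(1)}$ bit operations.*

**Remark 3.1.** The statement is a matrix analogue of cuttings and polynomial partitions [17,18]. Families of local subspaces are also familiar in model reduction [19]. The proof uses the null space of a block Macaulay matrix (see [20]), but at a degree far below the one needed to solve an eigenvalue problem. It combines this with a rescaling in the spirit of Forster [21] and Gurvits [22], and with the tensor power rank argument described in [23].

In this section "poly" means $(KL)^{O(1)}$. Put $T=2(L+d+3)$ and $h=(K+1)^q$. Let $v(t)\in\mathbb R^h$ list the monomials $t^\alpha$ with $\alpha\in\{0,\dots,K\}^q$. On the unit cube, $1\le\|v(t)\|^2\le h$.

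### 3.1. The subspace attached to a point

Write $R(t)=\sum_{\alpha'}R_{\alpha'}t^{\alpha'}$. Consider the arrays of vectors $Y_\alpha\in\mathbb R^{r+s}$, indexed by $\alpha\in\{0,\dots,KT\}^q$, that satisfy

$$\sum_{\alpha'}R_{\alpha'}Y_{\alpha+\alpha'}=0\qquad\text{for all }\alpha\in\{0,\dots,KT-d\}^q.\tag{3.1}$$

Taken in order of decreasing $\alpha_1+\dots+\alpha_q$, equation $\alpha$ determines the first $r$ coordinates of $Y_\alpha$. All other coordinates are free. The solution space therefore has dimension

$$\Delta=(r+s)(KT+1)^q-r(KT+1-d)^q,$$

and

$$1\le\Delta/h\le sT^q+qd\,T^{q-1}r/K.\tag{3.2}$$

Identify an array with the element of $(\mathbb R^h)^{\otimes T}\otimes\mathbb R^{r+s}$ whose block with index $(\alpha^1,\dots,\alpha^T)$ is $Y_{\alpha^1+\dots+\alpha^T}$. This identification is injective. Let the $\Delta$ columns of $U$ be the solutions of (3.1) in which one free coordinate is $1$ and the others are $0$. If $R(t)u=0$, then $Y_\alpha=t^\alpha u$ solves (3.1). Thus

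$$R(t)u=0\quad\Longrightarrow\quad v(t)^{\otimes T}\otimes u\in\operatorname{Im}U.\tag{3.3}$$

For an $h\times h$ matrix $G\succ0$ define

$$g(t)=v(t)^\top Gv(t),\qquad\rho(t,c)=\frac{(v(t)^\top Gv(c))^2}{g(t)g(c)},\qquad W=U^\top(G^{\otimes T}\otimes I)U.$$

Given a point $c$ of the cube, split $G$ into the positive semidefinite matrices

$$G_1=Gv(c)v(c)^\top G/g(c),\qquad G_0=G-G_1.$$

Define $S_0,\dots,S_T$ by the following identity in the scalar $\tau$:

$$W^{-1/2}U^\top\big((G_0+\tau G_1)^{\otimes T}\otimes I\big)UW^{-1/2}=\sum_{j=0}^T\tau^jS_j.\tag{3.4}$$

Then $S_j\succeq0$ and $\sum_jS_j=I$. Put $S=\sum_{j\ge T/2}S_j$, and call $\operatorname{tr}S$ the *load* of $c$. Let $\mathcal E$ be the span of the eigenvectors of $S$ with eigenvalue at least $1/2$. Finally set

$$F=g(c)^{-T/2}\big((v(c)^\top G)^{\otimes T}\otimes I\big)UW^{-1/2},\qquad V(c)=F\mathcal E\subseteq\mathbb R^{r+s}.$$

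**Lemma 3.1.** *The dimension of $V(c)$ is at most twice the load of $c$. If $\rho(t,c)\ge19/20$ and $u$ is a unit null vector of $R(t)$, then $\operatorname{dist}(u,V(c))^2\le2^{1-T}$.*

**Proof.** The first claim holds because $\dim\mathcal E\le2\operatorname{tr}S$. By (3.3) there is a vector $\xi$ with

$$UW^{-1/2}\xi=g(t)^{-T/2}\,v(t)^{\otimes T}\otimes u.$$

Write $\rho=\rho(t,c)$. Evaluating (3.4) at $\xi$ gives

$$\sum_j\tau^j\,\xi^\top S_j\xi=(1-\rho+\tau\rho)^T.$$

In particular $\|\xi\|=1$, and

$$\tfrac12\operatorname{dist}(\xi,\mathcal E)^2\le\xi^\top(I-S)\xi=\sum_{j<T/2}\binom Tj\rho^j(1-\rho)^{T-j}\le2^T20^{-T/2}=5^{-T/2}.$$

Now $F^\top F=S_T\preceq I$. Since $T$ is even, $F\xi=\rho^{T/2}u$. Hence

$$\operatorname{dist}(u,V(c))^2\le2(5\rho^2)^{-T/2}\le2^{1-T}.\qquad\square$$

### 3.2. Making the loads small

Let $B=\mathrm{poly}$ be a positive integer, to be chosen below. Call $c\in[0,1]^q$ *admissible* if $g(c)\ge2^{-B}\operatorname{tr}G$. An *update* takes an admissible point $c$ with load at least $9\Delta/h$ and makes the replacement

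$$G^{-1}\leftarrow G^{-1}+\lambda\,v(c)v(c)^\top,\tag{3.5}$$

where $\lambda$ is the power of two with $1/T\le\lambda g(c)<2/T$.

**Lemma 3.2.** *Every sequence of updates starting from $G=I$ has length at most poly. Throughout the sequence, $2^{-\mathrm{poly}}I\preceq G\preceq I$.*

**Proof.** By the Sherman–Morrison formula, an update replaces $G$ by $G_0+\tau G_1$ with $\tau=(1+\lambda g(c))^{-1}$. For $j\ge T/2$ we have $\tau^j\le(1+j/T)^{-1}\le2/3$. By (3.4), the new matrix $W'$ satisfies

$$W^{-1/2}W'W^{-1/2}\preceq I-S/3.$$

Each update therefore lowers $\ln\det W$ by at least $3\Delta/h$.

On the other hand, an update multiplies $\det G$ by $\tau\ge e^{-2/T}$. During the first $\ell$ updates, the arithmetic–geometric mean inequality thus gives $\operatorname{tr}G\ge h\,e^{-2\ell/(Th)}$. By admissibility, each term added in (3.5) has norm at most

$$\frac{2h}{T\,g(c)}\le2^Be^{2\ell/(Th)}.$$

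After $\ell$ updates, consequently,

$$I\preceq G^{-1}\preceq\chi I,\qquad\chi=(\ell+1)2^Be^{2\ell/(Th)}.$$

It follows that $W\succeq\chi^{-T}U^\top U$. Since $U^\top U$ is the initial value of $W$, the total decrease of $\ln\det W$ is at most $T\Delta\ln\chi$. Comparing the two estimates,

$$\frac{3\ell\Delta}h\le\frac{2\ell\Delta}h+T\Delta\ln\big((\ell+1)2^B\big).$$

Thus $\ell\le Th\ln((\ell+1)2^B)$. This bounds both $\ell$ and $\ln\chi$ by poly. □

**Lemma 3.3.** *Let $G\succ0$.*

*(i) If $J$ points satisfy $\rho(c,c')\le39/40$ for every pair of them, then $J=O((K\log K)^q)$.*

*(ii) Every subcube of $[0,1]^q$ with side $\zeta$ contains a point $t$ with $g(t)\ge h^{-3}(\zeta/(2K))^{2qK}\operatorname{tr}G$.*

**Proof.** (i) Assume $J\ge2$ and let $j=\lceil80\ln J\rceil$. The $j$th tensor powers of the unit vectors $G^{1/2}v(c)/\sqrt{g(c)}$ have mutual inner products of modulus at most $(39/40)^{j/2}\le1/J$. Their Gram matrix is strictly diagonally dominant, so they are linearly independent. They lie in a linear image of the span of all $v(t)^{\otimes j}$, which has dimension $(Kj+1)^q$. Hence $J\le(K\lceil80\ln J\rceil+1)^q$, and the claim follows.

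(ii) Let $e$ be a unit eigenvector for the largest eigenvalue of $G$. Then $g(t)\ge(e^\top v(t))^2\operatorname{tr}G/h$. Interpolate the polynomial $e^\top v(t)$ on the equally spaced grid of $h$ points in the subcube. The moduli of the coefficients of each Lagrange polynomial sum to at most $(2K/\zeta)^{qK}$. Since $\|e\|=1$, some grid point satisfies $|e^\top v(t)|\ge h^{-1}(\zeta/(2K))^{qK}$. □

### 3.3. Construction of the covering

Choose $\zeta=2^{-O(L)}$ so that $\|R(t)-R(t')\|\le2^{-2L-3}$ whenever $t,t'$ lie in a subcube of side $\zeta$. Choose $B=\mathrm{poly}$ with $2^{1-B}\le h^{-3}(\zeta/(2K))^{2qK}$.

**Algorithm COVER**

**Input:** $R(t)$ and $K$ as in Theorem 3.1.

**Output:** The subspaces $V_1,\dots,V_J$.

**Step 1:** Set $G=I$.

**Step 2:** Start an empty list of *centers*. While some $t\in[0,1]^q$ satisfies

$$g(t)\ge2^{1-B}\operatorname{tr}G,\qquad\rho(t,c)\le19/20\quad\text{for all listed }c,\tag{3.6}$$

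append an admissible dyadic point $c'$ with $\rho(c',c)\le39/40$ for all previously listed $c$.

**Step 3:** Compute the loads of the centers with error at most $1$. If a computed load is at least $10\Delta/h$, apply (3.5) at one such center and return to Step 2.

**Step 4:** Return the subspaces $V(c)$ of all centers $c$.

**Proof of Theorem 3.1.** *Correctness.* The point $c'$ in Step 2 exists by continuity. By Lemma 3.3(i), that step ends with $O((K\log K)^q)$ centers. Since $\Delta/h\ge1$, each replacement in Step 3 is an update, so Lemma 3.2 bounds their number by poly. At termination all loads are at most $11\Delta/h$. Lemma 3.1 and (3.2) then give the dimension bound.

Let $t$ be as in the theorem, and let $u$ be a unit null vector of $R(t)$. Apply Lemma 3.3(ii) to a subcube containing $t$. It gives a point $t'$ with

$$g(t')\ge2^{1-B}\operatorname{tr}G,\qquad\|R(t')-R(t)\|\le2^{-2L-3}.$$

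The $r$th singular value of $R(t')$ is at least $2^{-L-1}$. Hence the orthogonal projection $u'$ of $u$ onto the null space of $R(t')$ satisfies $\|u-u'\|\le2^{-L-2}$. Since (3.6) has no solution, $\rho(t',c)>19/20$ for some center $c$. Lemma 3.1 gives $\operatorname{dist}(u',V(c))\le2^{-L-2}$, and so

$$\operatorname{dist}(u,V(c))\le2^{-L-1}.\tag{3.7}$$

*Cost of Step 2.* By Lemma 3.2, the functions $g/\operatorname{tr}G$ and $\rho(\cdot,c)$ have Lipschitz constants $2^{\mathrm{poly}}$, uniformly in $c$ and over the whole run. It therefore suffices to locate a solution of (3.6) to a poly number of bits that is fixed in advance. After clearing denominators, this is done by (F2) and bisection of the cube. All centers and all weights $\lambda$ then have poly bit length, so $G^{-1}$ and $G$ can be stored exactly. Step 2 costs poly bit operations.

*Cost of Steps 3 and 4.* We store the columns of $U$ only as arrays $(Y_\alpha)$, which have length $r\cdot\mathrm{poly}$. Back substitution in (3.1) has depth at most $qKT+1$. It needs poly matrix products, and it magnifies norms and errors by at most $2^{\mathrm{poly}}$. In particular $I\preceq U^\top U\preceq2^{\mathrm{poly}}I$, so $W$ and $W^{-1}$ have norm at most $2^{\mathrm{poly}}$.

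In array coordinates, the $(\alpha,\alpha')$ block of the form $(G_0+\tau G_1)^{\otimes T}\otimes I$ is $I$ times the coefficient of $t^\alpha(t')^{\alpha'}$ in

$$\big(v(t)^\top(G_0+\tau G_1)v(t')\big)^T.$$

This polynomial has $2q+1$ variables and can be expanded exactly in poly time. Thus (F1) computes $W$, $S$ and $F$, to any required accuracy $2^{-\mathrm{poly}}$, in $r^\theta\cdot\mathrm{poly}$ bit operations.

*Rounding in Step 4.* No eigenvalue gap is needed. Suppose that $\mathcal E$ is defined from a Hermitian matrix within $\eta\le1/6$ of $S$. Then $\dim\mathcal E\le3\operatorname{tr}S$, and the estimate in Lemma 3.1 becomes $\frac12\operatorname{dist}(\xi,\mathcal E)^2\le5^{-T/2}+2\eta$.

The approximation to $u$ in that lemma is a combination of the images under $F$ of an orthonormal basis of $\mathcal E$. Its coefficient vector has norm at most $\rho^{-T/2}\le2^T$. If these images are complex, replace them by their real and imaginary parts, which at most doubles their number. Then orthonormalize them by QR, or take the whole space if there are more than $r+s$ of them. Because the coefficients are bounded, errors of size $2^{-\mathrm{poly}}$ in these steps add less than $2^{-L-1}$ to (3.7). The same precision makes the total failure probability in (F1) at most $2^{-L}$. □

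## 4. Solving the problem by dimension reduction

**Theorem 4.1.** *Fix positive integers $p,k,d$ and $\theta>\max\{\omega,p+k-1\}$. Let $H_1(t),\dots,H_k(t)$ be symmetric matrix polynomials of order $r$ and degree at most $d$ on $[0,1]^p$, with $L$-bit coefficients and $H_1(0)\succeq I$. There is a randomized algorithm that uses $r^\theta L^{O(1)}$ bit operations and either returns a solution of $\mathcal S(2^{-L})$ or reports failure. If $\mathcal S(0)$ is solvable, the probability of failure is at most $2^{-L}$.*

In Sections 4.1 and 4.2 we put $q=p+k-1$ and $\sigma=2^{-2L-5}$.

### 4.1. Reduction to smaller systems

To apply Theorem 3.1 we must exclude null spaces of large dimension. The first half of the next proof is an elementary version of the eigenvalue counting estimates in [24].

**Lemma 4.1.** *Let $M(t)$ be a symmetric matrix polynomial on $[0,1]^q$ of order $r>q$, with fixed degree and $O(L)$-bit coefficients. Let $\eta=2^{-aL}$, where $a$ is a sufficiently large integer constant. Let $X$ be diagonal with entries uniform on $\{0,\eta,2\eta,\dots,\sigma-\eta\}$, and let $\Gamma$ be $r\times q$ with entries uniform on $\{1,\dots,1/\eta\}$, all independent. Let $t^*\in[0,1]^q$ be any function of $X$. Then, with probability at least $1-2^{-3L-k}$, the $r$th singular value of $(M(t^*)+X,\ \Gamma)$ is at least $2^{-O(L)}$.*

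**Proof.** Fix $t$, and suppose that $M(t)+X$ has at least $q+1$ eigenvalues in $[-2\eta,2\eta]$. Take $q+1$ corresponding orthonormal eigenvectors as columns, and choose a set $\mathcal I$ of $q+1$ rows on which their determinant has largest modulus. By Cramer's rule, their span has a basis matrix $Y$ with entries in $[-1,1]$ whose rows in $\mathcal I$ form the identity. Each column of $(M(t)+X)Y$ has norm at most $2\eta\sqrt r$.

Now fix $\mathcal I$ and the entries of $X$ outside $\mathcal I$. If two choices $X,X'$ admit such matrices $Y,Y'$, then

$$(X-X')_{\mathcal I\mathcal I}=Y'^\top(M(t)+X)Y-\big((M(t)+X')Y'\big)^\top Y.$$

The entries on the right have modulus at most $4r\eta$. Each entry of $X$ indexed by $\mathcal I$ is therefore confined to $4r+1$ values. Summing over $\mathcal I$, the event considered has probability at most

$$\big(r(4r+1)\eta/\sigma\big)^{q+1}=2^{O(L)}\eta^{q+1}.$$

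There is a grid of $2^{O(L)}\eta^{-q}$ points such that every $M(t)$ is within $\eta$ of the value of $M$ at a grid point. The constants in these two estimates do not depend on $a$. By a union bound and Weyl's inequality, except with probability $2^{O(L)}\eta$, the matrix $M(t)+X$ has at most $q$ eigenvalues in $[-\eta,\eta]$ for every $t$ in the cube.

Condition on such an $X$, and put $M_*=M(t^*)+X$. Let $Z$ contain orthonormal eigenvectors for the $q$ eigenvalues of $M_*$ of smallest modulus. Given all columns of $\Gamma$ except the $j$th, choose a unit vector $e\in\operatorname{Im}Z$ orthogonal to them. Some coordinate of $e$ has modulus at least $r^{-1/2}$. Conditioning on the other entries of the column $\Gamma_j$ shows that $|e^\top\Gamma_j|<1/(2\sqrt r)$ with probability at most $\eta$.

Except with probability $q\eta$, every column of $Z^\top\Gamma$ is therefore at distance at least $1/(2\sqrt r)$ from the span of the others. In that case $\|(Z^\top\Gamma)^{-1}\|\le2\sqrt{qr}$. Write any vector as $y=Zy_1+y_2$ with $y_2\perp\operatorname{Im}Z$. Then

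$$\|y_2\|\le\eta^{-1}\|M_*y\|,\qquad\|y_1\|\le2\sqrt{qr}\,\big(\|\Gamma^\top y\|+\|\Gamma\|\|y_2\|\big).$$

Hence $\|y\|\le2^{O(L)}\|(M_*,\Gamma)^\top y\|$. For large $a$ the two exceptional probabilities sum to at most $2^{-3L-k}$. □

**Lemma 4.2.** *Consider a system (2.1) on $[0,1]^p$ of degree at most $d$ and order $r\ge K>q$, with $O(L)$-bit coefficients and $H_1(0)\succeq I/2$. Let $\delta\in[0,1/8]$ be an $O(L)$-bit number. In $r^\theta(KL)^{O(1)}$ bit operations one can compute $O((K\log K)^q)$ subspaces of $\mathbb R^r$ of dimension $O(L^qr/K)$ with the following property. If $\mathcal S(\delta)$ is solvable, then with probability at least $1-2^{-2L}$ the system $\mathcal S(\delta+3\sigma)$ has a solution with $u$ in one of the subspaces.*

**Proof.** Draw $X$ and $\Gamma$ as in Lemma 4.1. For each choice of signs $\varsigma_2,\dots,\varsigma_k$ define, on the cube of points $(t,\mu_2,\dots,\mu_k)\in[0,1]^q$,

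$$M_\varsigma(t,\mu)=\Big(1-\sum_{i\ge2}\mu_i\Big)H_1(t)+\sum_{i\ge2}\mu_i\varsigma_iH_i(t)-(\delta+2\sigma)I.$$

Since $M_\varsigma(0,0)+X\succeq I/4$, Theorem 3.1 applies to $R_\varsigma=(M_\varsigma+X,\ \Gamma)$, with $L$ replaced by a sufficiently large constant multiple. Apply it to all $2^{k-1}$ sign choices. Delete the last $q$ coordinates of the resulting bases and orthonormalize again by QR. Discard any run that exceeds its bounds on time or size. It remains to prove the stated property.

Suppose that $\mathcal S(\delta)$ is solvable. Consider the $2k-1$ homogeneous inequalities

$$u^\top\Phi(t)u\le0,\qquad\Phi=H+X-(\delta+2\sigma)I,\qquad H\in\{H_1,\pm H_2,\dots,\pm H_k\}.\tag{4.1}$$

Because $0\preceq X\preceq\sigma I$, every solution of $\mathcal S(\delta)$ solves (4.1), and every nonzero solution of (4.1) solves $\mathcal S(\delta+2\sigma)$. There is no nonzero solution at $t=0$. The inequalities for $H_i$ and $-H_i$ cannot both be active at a nonzero $u$, since the sum of their matrices is negative definite.

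By compactness, choose a solution $(t^*,u^*)$ of (4.1) with $\|u^*\|=1$ and $\|t^*\|$ minimal. Then $t^*\ne0$. Suppose that some vector $e$ satisfied $e^\top\Phi(t^*)u^*<0$ for all active $\Phi$. A small step from $u^*$ along $e$ would make all the inequalities strict. We could then move $t^*$ toward $0$, contradicting minimality.

By Gordan's theorem, some convex combination of the active vectors $\Phi(t^*)u^*$ is therefore zero. This means that

$$\big(M_\varsigma(t^*,\mu^*)+X\big)u^*=0$$

for some signs $\varsigma$ and some $\mu^*\in[0,1]^{k-1}$. All these choices can be made as functions of $X$ alone.

By Lemma 4.1 and a union bound over the signs, the $r$th singular value of $R_\varsigma(t^*,\mu^*)$ is at least $2^{-O(L)}$, except with probability $2^{-3L}$. The vector $(u^*;0)$ is a unit null vector of this matrix. With the multiple of $L$ chosen large enough, the runs of COVER fail with total probability at most $2^{-3L}$. Otherwise one of the computed subspaces contains a vector close enough to $u^*$ to solve $\mathcal S(\delta+3\sigma)$ at $t^*$. □

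### 4.2. The recursion

Let $a_0\ge1$ be a constant such that Lemma 4.2 gives at most $a_0(K\log K)^q$ subspaces, each of dimension at most $a_0L^qr/K$. Since $\theta>q$, there is an integer $K=L^{O(1)}$ with $K>q$ and

$$a_0L^q/K\le\tfrac12,\qquad a_0(K\log K)^q\,(a_0L^q/K)^\theta\le\tfrac12.\tag{4.2}$$

The values of $K$, $L$ and $\sigma$ remain fixed throughout the recursion.

**Algorithm SOLVE**

**Input:** $H_1(t),\dots,H_k(t)$ and a depth $j$, initially $0$.

**Output:** A pair $(t,u)$, or failure.

**Step 1:** Set $\delta=4j\sigma$. If the order is at most $K$, use (F3) either to return a solution of $\mathcal S(\delta+\sigma)$, or to establish that $\mathcal S(\delta)$ is unsolvable and report failure.

**Step 2:** Otherwise compute the subspaces of Lemma 4.2.

**Step 3:** For each nonzero subspace, with computed basis $Y$, call SOLVE on the rounded matrices $Y^\top H_i(t)Y$ at depth $j+1$.

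**Step 4:** If some call returns $(t,u)$, return $(t,Yu)$. Otherwise report failure.

**Proof of Theorem 4.1.** We first justify Step 1. Introduce a scalar variable for each monomial of degree at most $d$ in $t$. Introduce another for each value $u^\top H_{i,\alpha}u$, where the $H_{i,\alpha}$ are the coefficient matrices of $H_i$. The definitions of these variables, the conditions $\|u\|=1$ and $t\in[0,1]^p$, and the system $\mathcal S(\delta)$ can all be written as a fixed number of quadratic inequalities. Add a redundant ball constraint of radius $2^{O(L)}$. Apply (F3) with a sufficiently small tolerance $2^{-O(L)}$, and project the resulting $t$ onto the cube. This performs Step 1 in $(KL)^{O(1)}$ bit operations.

By (4.2), the order at least halves with each call, so the depth is at most $\log_2r\le L$. Restriction to a subspace in an orthonormal basis does not increase the norms of the coefficients, and it does not decrease the least eigenvalue of $H_1(0)$. Thus $O(L)$ bits, with the same constant at every depth, suffice to keep the rounded forms within $\sigma\|u\|^2$ of the exact restrictions on the whole cube. At every depth we then have $H_1(0)\succeq(1-L\sigma)I\succeq I/2$ and $\delta\le4L\sigma\le1/8$, as Lemma 4.2 requires.

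Suppose that the system at some node of depth $j$ has a solution with tolerance $4j\sigma$. By Lemma 4.2, except with probability $2^{-2L}$, one of its children has a solution with tolerance $4(j+1)\sigma$. If $\mathcal S(0)$ is solvable at the root, we follow one such path to a leaf. The algorithm thus returns a pair except with probability $L2^{-2L}\le2^{-L}$.

Passing a solution back to a parent adds at most $2\sigma$ to the tolerance, including the error in the basis. A returned pair therefore solves the original system with tolerance $(6L+1)\sigma\le2^{-L}$. We check this at the root in exact arithmetic, so a false solution is never returned.

Finally, by (4.2), the sum of the $\theta$th powers of the orders at one depth is at most half the corresponding sum at the preceding depth. The sum over all nodes is at most $2r^\theta$. A node of order $r'$ costs $(r')^\theta(KL)^{O(1)}$ bit operations, and $K=L^{O(1)}$. The total is $r^\theta L^{O(1)}$. □

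### 4.3. Proofs of the main results

**Proof of Theorem 2.2.** Put $\varepsilon=2^{-L-2}$. Applying (F1) to $\widehat A^\top\widehat A$, we either find $z\ne0$ with $\|\widehat Az\|\le\varepsilon\|z\|$, or establish that $\|\widehat Az\|\ge\varepsilon/2$ for all unit $z$. In the first case take all $E_i=0$.

In the second case, test a level $\gamma\in(0,2^{L+1}]$ as follows. For each of the $k$ choices of the first term, form (2.2) with $\beta=2^{O(L)}$. Substitute $\beta^{16}(1-t_i)$ for $t_i$, $i\ge2$. The box becomes $[0,1]^{k-1}$, and (2.3) gives $H_1(0)\succeq I$. Apply Theorem 4.1 with $p=k-1$, $d=2$, and a sufficiently large constant multiple of $L$ in place of $L$. The order is $m+n+1$, and $p+k-1=2k-2$.

By Lemma 2.1, a successful test gives $z$ and $E_i$ with cost at most $\gamma+\varepsilon$ and residual at most $\varepsilon\|z\|$. Outside the exceptional event of Theorem 4.1, an unsuccessful test implies $\nu\ge\gamma-\varepsilon$. In particular, the test at $\gamma=2^{L+1}$ succeeds.

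After $O(L)$ bisection steps we have a successful level within $\varepsilon$ of an unsuccessful level or of $0$. The corresponding cost is at most $\nu+3\varepsilon$. The exceptional events have total probability at most $2^{-L}$.

In either case, if the last coordinate of $z$ is zero, change it by a sufficiently small amount $2^{-O(L)}\|z\|$. The residual remains at most $2^{-L}\|z\|$. Rescaling $z$ to the form $(x;-1)$ completes the proof. □

**Proof of Theorem 2.1.** Let $\mu=2^{-2L}$, and replace $A,b,D$ by $(A;\mu I)$, $(b;0)$, $(D;0)$. By (1.2), the new objective is $f(x)+\mu^2\|x\|^2$. Its infimum $\nu$ satisfies

$$\nu\le\|b\|^2=2^{O(L)},\qquad\nu\le\min_{\|x'\|\le2^L}f(x')+2^{-2L}.$$

Apply Theorem 2.2 to the enlarged problem in the form (1.4), with $aL$ in place of $L$ for a large integer constant $a$. Write $\varepsilon=2^{-aL}$. We obtain $x$, $E$ and $(w;w')$ of cost at most $\nu+\varepsilon$ such that

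$$\|(A+DEC)x-b-w\|\le\varepsilon(1+\|x\|),\qquad\|\mu x-w'\|\le\varepsilon(1+\|x\|).$$

Since $\|w'\|\le\|b\|+1$ and $\varepsilon\le\mu/2$, the second inequality gives

$$\|x\|\le2(\|b\|+2)/\mu=2^{O(L)},$$

with a constant independent of $a$.

Now discard $w'$ and replace $w$ by $(A+DEC)x-b$. This can be done exactly within the time bound, because $E$ and $x$ each have a common denominator of bit length $L^{O(1)}$. The resulting point is feasible for (1.1). The vector $w$ has changed by at most $2^{O(L)}\varepsilon$, so the cost is at most $\nu+2^{O(L)}\varepsilon$. For sufficiently large $a$, this is at most $\min_{\|x'\|\le2^L}f(x')+2^{-L}$. □
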